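\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vth}{\bm\theta}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Spectral Descent Bounds for Restricted Boltzmann Machines with Bernoulli or Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic spectral descent (SSD) trains a Restricted Boltzmann Machine (RBM) by minimizing an upper bound on the loss whose error term is quadratic in the $l_\infty$ or Schatten-$\infty$ norm.
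Fan (2017) extended such bounds from Bernoulli to Gaussian inputs, treating each parameter separately and introducing a log-sum-exp-square inequality for the weights.
We derive all of these bounds, for both kinds of input, from one lemma with a proof of a few lines.
The idea is to take the nonlinear part of each exponent out of the partition function before differentiating.
Our constants are explicit, and the bound for the weights holds for steps of any size.
An example shows that the constants are within a factor of four of the best possible on a family of models, and that some of the originally printed constants need correction.
\end{abstract}

\section{Introduction}

Training a Restricted Boltzmann Machine (RBM) means minimizing a non-convex loss $\cL$ over vectors and matrices, and the best descent direction depends on the norm in which steps are measured.
Stochastic spectral descent (SSD) \cite{carlson15} uses the $l_\infty$ norm for vectors and the Schatten-$\infty$ norm for matrices.
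It rests on an inequality
\begin{align}\label{eq:main}
\cL(\vth+\Delta)\le \cL(\vth)+\langle\nabla\cL(\vth),\Delta\rangle+c\|\Delta\|^2
\end{align}
for steps $\Delta$ in one block of the parameters.
The main result of Fan \cite{fan17} is that \eqref{eq:main} holds for every block of the Gaussian RBM when the weight matrix $W$ has bounded norm.
Its central case is the bound on the log-partition function with respect to $W$ \cite[Theorem 7]{fan17}.

The obstacle is that integrating out the Gaussian layer leaves a sum of exponentials whose exponents are quadratic in $W$.
To handle this, \cite{fan17} introduces the function $\log\sum_i\omega_i e^{x_i^2/2}$, computes its Hessian, and estimates an integral remainder with cubic and quartic terms under a restriction on the step.
The estimate must then be transferred from scalars $x_i$ to vectors depending on $W$, a step that is not written out.
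The covariance requires the Hessian of the log-determinant, and the data term has an argument of its own.

We avoid these computations with one observation: if each exponent in a log-sum-exp increases by at most $y$, then so does the log-sum-exp.
The nonlinear part of the exponents can therefore be removed at the outset, at the cost of its maximum.
What remains is the variance of a bounded random variable.
The resulting lemma covers all four blocks, the data term and the Bernoulli model.

We obtain \eqref{eq:main} under the hypotheses of \cite{fan17}, with explicit values for its local constants and a larger set of covariance steps.
We do not reproduce the coefficient $N_h/2$ printed there for the hidden bias when there are $N_h\ge5$ hidden units, because it is then false. We prove the optimal coefficient $N_h^2/8$.
Section~\ref{sec:ex} gives the counterexample and also shows which parameters the local constants must involve.

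\subsubsection*{Related Works}

The closest work is \cite{fan17}, and we know of no other proof of its Gaussian bounds.
The plan of splitting the loss into two terms, bounding each, and minimizing the bound is due to Carlson, Cevher and Carin \cite{carlson15}, and was extended to other models in \cite{carlson15b,carlson16}.
The minimization is standard (see also \cite{bernstein24}), and we include it for completeness.

The ingredients of our lemma are classical.
For affine exponents it consists of Jensen's inequality and Hoeffding's lemma \cite{hoeffding63}, of which the log-sum-exp bound in \cite{carlson15} is a form. We include the usual variance proof \cite{blm13}.
Linearizing the inner map of a composition is the basis of prox-linear methods \cite{dp16}.
Smoothness bounds for a log-sum-exp of smooth functions appear in \cite{bt12,sg25}. They use Lipschitz constants of the exponents, which quadratics do not have globally, whereas we use the gradients at the current point only.
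The description of the Gaussian RBM as a finite Gaussian mixture is also known \cite{wang14}.
Our contribution is the short derivation obtained by combining these ideas, together with the corrected constants.

\section{Preliminaries}

\subsection{RBM with Bernoulli Input}

The Bernoulli RBM has visible units $\vv\in\{0,1\}^{N_v}$ and hidden units $\vh\in\{0,1\}^{N_h}$. A state has probability proportional to $e^{-E}$, where
\begin{align*}
E(\vv,\vh;\vth)=-\vv^\top W\vh-\vv^\top\vb-\vh^\top\va .
\end{align*}
The average negative log-likelihood of data $\vv_1,\dots,\vv_N$ is $\cL=f+g$, with
\begin{align}\label{eq:fg}
f(\vth)=\log\sum_{\vv,\vh}e^{-E(\vv,\vh;\vth)},\qquad
g(\vth)=-\frac1N\sum_{n=1}^N\log\sum_{\vh}e^{-E(\vv_n,\vh;\vth)} .
\end{align}

\subsection{Schatten-$\infty$ Norm}

The Schatten-$\infty$ norm $\|X\|_{S_\infty}$ is the largest singular value of $X$, so $\|X\mathbf{x}\|_2\le\|X\|_{S_\infty}\|\mathbf{x}\|_2$.
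A norm without a subscript means $S_\infty$ for matrices and $l_\infty$ for vectors.
The inner product is $\langle X,Y\rangle=\tr(X^\top Y)$.

\subsection{SSD for Bernoulli Inputs}

Fix the current parameter $\vth$ and a step $\Delta$. For a differentiable function $\phi$, write
\begin{align*}
D[\phi]=\phi(\vth+\Delta)-\phi(\vth)-\langle\nabla\phi(\vth),\Delta\rangle .
\end{align*}
This remainder is linear in $\phi$ and vanishes when $\phi$ is affine in the block being moved.
Inequality \eqref{eq:main} reads $D[\cL]\le c\|\Delta\|^2$.
For the weights of a Bernoulli RBM, SSD is based on this inequality with $c=N_vN_h/2$ \cite{carlson15}, which we recover in Theorem~\ref{thm:loss}.

\section{Gaussian RBM}

In the Gaussian RBM, $\vv$ ranges over $\mathbb{R}^{N_v}$, and the sum over $\vv$ in \eqref{eq:fg} becomes an integral.
There is a fourth block, the inverse $P=C^{-1}$ of a positive definite covariance matrix, which need not be diagonal. The energy is
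\begin{align}\label{eq:energy}
E(\vv,\vh;\vth)=-\vv^\top PW\vh+\tfrac12(\vv-\vb)^\top P(\vv-\vb)-\vh^\top\va .
\end{align}
As in \cite{fan17}, we assume $\|W\|\le R$, though we need this only at the current point. Put
\begin{align*}
\vm_\vh=\vb+W\vh,\qquad \kappa=\|P\|,\qquad \rho=\|\vb\|_2+R\sqrt{N_h},
\end{align*}
so that $\|\vm_\vh\|_2\le\rho$ for all $\vh$.
A \emph{block step} changes just one of $\va,\vb,P,W$.
Steps in $\va$, $\vb$ and $W$ are arbitrary.
A step in $P$ must be symmetric and satisfy $\Delta\succeq-P/2$. This includes all the positive semidefinite steps considered in \cite{fan17}.

\subsection{Upper Bound of $f(\bm\theta)$}

Completing the square in \eqref{eq:energy} gives
\begin{align*}
-E=-\tfrac12(\vv-\vm_\vh)^\top P(\vv-\vm_\vh)+\tfrac12\vm_\vh^\top P\vm_\vh-\tfrac12\vb^\top P\vb+\vh^\top\va .
\end{align*}
Integrating over $\vv$, we get $f=\frac{N_v}{2}\log(2\pi)+\log\sum_\vh e^{q_\vh}$, where
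\begin{align}\label{eq:q}
q_\vh=\vh^\top\va+\tfrac12\vm_\vh^\top P\vm_\vh-\tfrac12\vb^\top P\vb-\tfrac12\log\det P .
\end{align}
The following lemma reduces the remainder of such a function to those of its exponents.
The numbered statements are proved in the appendix.

\begin{lem}\label{lem:key}
Let $F=\log\sum_i e^{q_i}$ for finitely many differentiable functions $q_i$.
Put $x_i=\langle\nabla q_i(\vth),\Delta\rangle$ and $y_i=D[q_i]$.
If the $x_i$ lie in an interval of length $\ell$, then
\begin{align*}
\min_i y_i\;\le\; D[F]\;\le\;\max_i y_i+\frac{\ell^2}{8}.
\end{align*}
\end{lem}

For the exponents \eqref{eq:q}, both parts of the increment can be read off exactly:
\begin{align}\label{eq:table}
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c}
\text{block} & x_\vh & y_\vh\\ \hline
\va & \Delta^\top\vh & 0\\
\vb & \Delta^\top PW\vh & 0\\
P & \frac12\vm_\vh^\top\Delta\,\vm_\vh-\frac12\vb^\top\Delta\,\vb-\frac12\tr(C\Delta) & \frac12\sum_j\bigl(\mu_j-\log(1+\mu_j)\bigr)\\
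W & \vm_\vh^\top P\Delta\,\vh & \frac12\vh^\top\Delta^\top P\Delta\,\vh
\end{array}
\end{align}
Here $\mu_1,\dots,\mu_{N_v}$ are the eigenvalues of $C^{1/2}\Delta\,C^{1/2}$, so that $\tr(C\Delta)=\sum_j\mu_j$ and $\det(P+\Delta)=\det P\cdot\prod_j(1+\mu_j)$.
Bounding the entries of this table gives all four inequalities.

\begin{thm}\label{thm:f}
For every block step of the Gaussian RBM,
\begin{align*}
f(\vth+\Delta)\le f(\vth)+\langle\nabla f(\vth),\Delta\rangle+c\|\Delta\|^2,
\end{align*}
where, according to the block, $c$ is
\begin{align*}
c_\va&=\frac{N_h^2}{8}, &
c_\vb&=\frac{N_vN_h\kappa^2R^2}{8},\\
c_P&=\frac{\rho^4}{8}+\frac{N_v\|C\|^2}{2}, &
c_W&=\frac{N_h(\kappa+\kappa^2\rho^2)}{2}.
\end{align*}
\end{thm}

\subsection{Upper Bound of $g(\bm\theta)$}

By \eqref{eq:fg}, $-g$ is an average of log-sum-exps with exponents $-E(\vv_n,\vh;\cdot)$.
The lower bound in Lemma~\ref{lem:key} therefore gives, for either kind of input,
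\begin{align}\label{eq:g}
D[g]\le\max_{n,\vh}D[E(\vv_n,\vh;\cdot)] .
\end{align}
Both energies are affine in each block, except for the Gaussian energy in $\vb$.
In that case the right side of \eqref{eq:g} is $\frac12\Delta^\top P\Delta\le\frac12N_v\kappa\|\Delta\|^2$, and in all other cases it is zero.

\subsection{Revisiting Stochastic Spectral Descent}

Adding the bounds for $f$ and $g$ gives the main result.

\begin{thm}\label{thm:loss}
Inequality \eqref{eq:main} holds for every block step.
For the Gaussian RBM, the coefficients for $\va,\vb,P,W$ are $c_\va$, $c_\vb+N_v\kappa/2$, $c_P$, $c_W$.
For the Bernoulli RBM, the coefficients for $\va,\vb,W$ are $N_h^2/8$, $N_v^2/8$, $N_vN_h/2$.
\end{thm}

The SSD updates, with step size $1/(2c)$, minimize the right side of \eqref{eq:main}. This is \cite[Theorem 8]{fan17}.

\begin{thm}\label{thm:ssd}
For a vector $G$, put $\gamma=\|G\|_1$ and $S=\sign(G)$.
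For a matrix with reduced singular value decomposition $G=U\diag(\bm\lambda)V^\top$, put $\gamma=\|\bm\lambda\|_1$ and $S=UV^\top$.
For $c>0$, the minimum of $\langle G,\Delta\rangle+c\|\Delta\|^2$ is $-\gamma^2/(4c)$, and it is attained at $\Delta=-\gamma S/(2c)$.
\end{thm}

With the exact gradient, a block update thus lowers $\cL$ by at least $\gamma^2/(4c)$.
For the block $P$, the gradient is symmetric, and so is $S$ when zero singular values are dropped. Enlarging $c$ to at least $\gamma\|C\|$ ensures $\Delta\succeq-P/2$.
If $P$ is kept diagonal, the $S_\infty$ norm of a step is the $l_\infty$ norm of its diagonal, and the vector update applies.

\subsubsection*{Discussion}

The bounds of \cite{fan17} for $\vb$, $P$ and $W$ each contain a local constant $r$.
Theorem~\ref{thm:f} implies them with the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
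block & result in \cite{fan17} & coefficient there & valid $r$\\ \hline
$\vb$ & Theorem 3 & $N_hRr/2$ & $N_v\kappa^2R/4$\\
$P$ & Theorem 5 & $N_h^2R^2/2+r$ & $c_P$\\
$W$ & Theorem 7 & $(\frac12+\frac34r^2)N_vN_h$ & $(\kappa+\kappa^2\rho^2)^{1/2}$
\end{tabular}
\end{center}
For $C=I$, the argument for $W$ in \cite{fan17} calls for a bound $r$ on $\|\vb+W\vh\|_2$, such as $\rho$.
With that choice, our coefficient $(\frac12+\frac12\rho^2)N_h$ is smaller by a factor of at least $N_v$.
For $\va$, Theorem~\ref{thm:f} implies the coefficient $N_h/2$ of \cite[Theorem 2]{fan17} when $N_h\le4$. We show next that these are the only values of $N_h$ for which that coefficient is valid in general.

\section{Examples}
\label{sec:ex}

This section tests the constants and is not used in the proofs.
Fix a block direction with $\|\Delta\|=1$, and draw $\vh$ with probability proportional to $e^{q_\vh}$.
The second derivative of $f(\vth+t\Delta)$ at $t=0$ is $\Var(x_\vh)$ plus the mean second derivative of $q_\vh$.
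The latter is nonnegative, since $y_\vh\ge0$ throughout \eqref{eq:table}.
Hence every valid coefficient for $f$ is at least $\frac12\Var(x_\vh)$, even if only small steps are allowed.

Take $N_v=1$, $N_h=n$, $C=1$, $\vb=0$, $W=R\,\mathbf{1}^\top/\sqrt n$ and $\va=-R^2\mathbf{1}/2$.
With $s=\mathbf{1}^\top\vh/n$, we have $q_\vh=-\frac12R^2n\,s(1-s)$.

\subsection{Large Weights}

Fix $n$ and let $R\to\infty$. Then $s$ tends to the uniform distribution on $\{0,1\}$, which gives the following asymptotic values.
\begin{align*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
\text{block} & \Delta & x_\vh & \frac12\Var(x_\vh)\sim & c\text{ in Theorem \ref{thm:f}}\sim\\ \hline
\va & \mathbf{1} & ns & n^2/8 & n^2/8\\
\vb & 1 & R\sqrt n\,s & nR^2/8 & nR^2/8\\
P & 1 & (R^2ns^2-1)/2 & n^2R^4/32 & n^2R^4/8\\
W & \mathbf{1}^\top/\sqrt n & Rns^2 & n^2R^2/8 & n^2R^2/2
\end{array}
\end{align*}
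On this family, $c_\va$ and $c_\vb$ are asymptotically optimal, and $c_P$ and $c_W$ are asymptotically within a factor of four.
The first row refutes the coefficient $N_h/2$ for every $N_h\ge5$.
The next two rows show that the local constants for $\vb$ and $P$, written $r(C)$ in \cite{fan17}, must grow with $R$.

\subsection{Many Hidden Units or a Large Bias}

Now fix $R=3$ and let $n\to\infty$.
The states with $\frac14\le s\le\frac34$ have total weight at most $2^ne^{-27n/32}\to0$, while $\vh=0$ has weight $1$.
By the symmetry $s\mapsto1-s$, the events $s<\frac14$ and $s>\frac34$ each have probability tending to $\frac12$, so $\liminf\Var(s^2)\ge\frac1{16}$.
The coefficient for $W$ must therefore be at least of order $N_h^2$.
So the constant written $r(R,C,\vb)$ in \cite{fan17} must also depend on $N_h$, as ours does through $\rho$.

Finally, take $N_v=N_h=1$, $C=W=1$ and $a=-b-\frac12$.
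For the step $\Delta=1$ in $P$, the variable $x_\vh$ takes two equally likely values that differ by $b+\frac12$.
Hence the coefficient for $P$ must depend on $\vb$.

\section{Conclusion and Future Work}

The SSD bounds for Bernoulli and Gaussian RBMs follow from one estimate on the remainder of a log-sum-exp.
Gaussian inputs add only the remainder of a single exponent, which is known in closed form.
Like the bounds of \cite{fan17}, ours concern one block at a time and the exact gradient.
We have not analyzed the convergence of SSD when the gradient is replaced by a biased contrastive divergence estimate. The explicit constants may be useful for that problem.

\section{Appendix: Theorem Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\bE$ denote the average with weights $p_i=e^{q_i(\vth)-F(\vth)}$.
The step adds $x_i+y_i$ to $q_i$, and $\langle\nabla F(\vth),\Delta\rangle=\bE x$. Hence
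\begin{align*}
D[F]=\log\bE e^{x+y}-\bE x .
\end{align*}
Replacing $y$ by its minimum or its maximum, it suffices to show that $\log\bE e^{x}-\bE x$ lies in $[0,\ell^2/8]$.
By Taylor's theorem for $\psi(t)=\log\bE e^{tx}$, this number equals $\psi''(t)/2$ for some $t\in(0,1)$.
Now $\psi''(t)$ is the variance of $x$ under weights proportional to $p_ie^{tx_i}$.
It lies in $[0,\ell^2/4]$, because $x$ is always within $\ell/2$ of the midpoint of its interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
We apply Lemma~\ref{lem:key} to each row of \eqref{eq:table}.
Recall that $\|\vh\|_2\le\sqrt{N_h}$ and $\|\vm_\vh\|_2\le\rho$. Also, the values of a linear form $\mathbf{z}^\top\vh$ on $\{0,1\}^{N_h}$ lie in an interval of length $\|\mathbf{z}\|_1$.
\begin{itemize}
\item[$\va$:] Take $\ell=\|\Delta\|_1\le N_h\|\Delta\|$.
\item[$\vb$:] Take $\ell=\|W^\top P\Delta\|_1\le\sqrt{N_h}\,R\kappa\|\Delta\|_2\le\sqrt{N_vN_h}\,R\kappa\|\Delta\|$.
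\item[$P$:] Only the first term of $x_\vh$ depends on $\vh$, so take $\ell=\rho^2\|\Delta\|$.
The condition $\Delta\succeq-P/2$ says that all $\mu_j\ge-\frac12$.
On this range $\mu^2-\mu+\log(1+\mu)\ge0$, since it vanishes at $0$ and its derivative $\mu(1+2\mu)/(1+\mu)$ has the sign of $\mu$ for $\mu>-\frac12$.
Thus $y_\vh\le\frac12\sum_j\mu_j^2\le\frac12N_v\|C\|^2\|\Delta\|^2$.
\item[$W$:] Since $\|\Delta\,\vh\|_2\le\sqrt{N_h}\|\Delta\|$, we can take $\ell=2\kappa\rho\sqrt{N_h}\|\Delta\|$, and $y_\vh\le\frac12\kappa N_h\|\Delta\|^2$.
\end{itemize}
In each case $\max_\vh y_\vh+\ell^2/8\le c\|\Delta\|^2$ with the stated $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We have $D[\cL]=D[f]+D[g]$, so the Gaussian case follows from Theorem~\ref{thm:f} and \eqref{eq:g}.
In the Bernoulli case, \eqref{eq:g} gives $D[g]\le0$.
Apply Lemma~\ref{lem:key} to $f$ with the affine exponents $-E(\vv,\vh;\cdot)$, for which $y=0$.
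For the blocks $\va,\vb,W$, the linear parts are $\Delta^\top\vh$, $\Delta^\top\vv$ and $\vv^\top\Delta\,\vh$.
We can therefore take $\ell$ to be $N_h\|\Delta\|$, $N_v\|\Delta\|$ and $2\sqrt{N_vN_h}\|\Delta\|$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ssd}]
For vectors, $\langle G,\Delta\rangle=\sum_jG_j\Delta_j$. For matrices, $\langle G,\Delta\rangle=\sum_j\lambda_jU_j^\top\Delta\,V_j$, where the columns $U_j,V_j$ are unit vectors.
In both cases $\langle G,\Delta\rangle\ge-\gamma\|\Delta\|$, so
\begin{align*}
\langle G,\Delta\rangle+c\|\Delta\|^2\ge-\gamma\|\Delta\|+c\|\Delta\|^2\ge-\frac{\gamma^2}{4c}.
\end{align*}
Since $\langle G,S\rangle=\gamma$ and $\|S\|\le1$, the step $\Delta=-\gamma S/(2c)$ attains this value.
\end{proof}

\end{document}
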